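\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}

\newcommand{\calP}{\mathcal{P}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\pen}{\mathrm{pen}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Two-Part Codes, Minimax Regret, and Valid Penalties\\ for Arbitrary Models of Independent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every model of independent observations has a two-part code whose worst-case regret is at most $C(1+\log S)$. Here $\log S$ is the minimax regret, attained by normalized maximum likelihood, and $C$ is a universal constant. Nothing is assumed about dimension, smoothness or boundedness of the densities. It follows that, up to universal constants, a penalty gives penalized likelihood a two-part description length if and only if the penalized Shtarkov integral is at most one. It also follows that every i.i.d.\ model has a Bayes mixture of i.i.d.\ laws that satisfies the same regret bound at all sample sizes simultaneously.
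\end{abstract}

\section{Introduction}

Consider the task of describing responses $y^n=(y_1,\ldots,y_n)$ to a decoder who knows the inputs $x_1,\ldots,x_n$. The model $\calP$ is a family of conditional densities $p(y|x)$ with respect to a $\sigma$-finite measure $\mu$ on a space $\calY$, and $p(y^n)=\prod_i p(y_i|x_i)$. Equal inputs give i.i.d.\ density estimation, and distinct inputs give an arbitrary family of product distributions. A \emph{two-part code} is a countable list of conditional densities $q$, called representers, with lengths $L(q)$ obeying the Kraft inequality $\sum_q e^{-L(q)}\le 1$. It names a representer and then encodes the data with it, for a total of
\[
\ell(y^n)=\inf_q\,\{L(q)+\log 1/q(y^n)\}.
\]
Its regret is at most $r$ if, for each $p\in\calP$, we have $\ell(y^n)\le \log 1/p(y^n)+r$ for almost every $y^n$. For discrete responses this means every $y^n$. Logarithms are natural.

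Two-part codes are the original form of the minimum description length principle \cite{Rissanen78,BarronCover}. Among all codes, the smallest possible regret is $\log S(\calP)$, where
\[
S(\calP)=\int \sup_{p\in\calP} p(y^n)\,d\mu^n
\]
and the supremum is an essential supremum. It is attained by normalized maximum likelihood \cite{Shtarkov}, a code that never names a hypothesis. How much does it cost to insist that a hypothesis be named?

For smooth families of fixed dimension the cost is of lower order, and the same is true of Bayes mixtures \cite{BRY,Grunwald,GrunwaldRoos}. For larger models the two approaches have given different bounds. Take Lipschitz densities on $[0,1]$ that are bounded away from zero. A code built on a net in the supremum norm guarantees regret of order $n^{1/2}$, while chaining bounds $\log S$ by order $n^{1/3}$. Such chaining bounds are due to Opper and Haussler \cite{OpperHaussler} and to Cesa-Bianchi and Lugosi \cite{CBL}, who also point out suboptimal behavior of the Bayesian weighted average. More recently, Mourtada \cite{Mourtada} determined $\log S$ up to constants for all Gaussian location models, and Jia, Polyanskiy and Rakhlin \cite{JPR} bounded it through square-root entropy. These works evaluate $\log S$. They do not say whether two-part codes can attain it in general.

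The same question arises for penalized likelihood. A penalty is \emph{codelength-valid} if some two-part code satisfies $\ell(y^n)\le\log 1/p(y^n)+\pen(p)$ for each $p$ and almost every $y^n$. This notion is from Barron, Huang, Li and Luo \cite{BHLL}. It has been verified for particular $\ell_1$ and $\ell_0$ penalties by constructions suited to each case \cite{BHLL,ChatterjeeBarron}. An obvious necessary condition is $\int\sup_p p(y^n)e^{-\pen(p)}\,d\mu^n\le1$. To our knowledge, no general converse has been available, even up to constants.

Here we settle both questions up to a universal constant. For every model, sample size and sequence of inputs, some two-part code has
\[
\text{regret}\;\le\; C\,(1+\log S(\calP)).
\]
Likewise, the necessary condition on a penalty implies that $C(\pen+1)$ is codelength-valid. The representers are allowed to lie outside the model, and an example shows that this is unavoidable. The constant is large, and we make no claim of computational efficiency.

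The closest results in probability explain large values of an empirical process by simple witnesses. Bednorz and Martynek \cite{BM} used the Bernoulli theorem of Bednorz and Lata\l a \cite{BL} to split a process into a part controlled by chaining and a part without cancellation. Park and Pham \cite{ParkPham} found witnesses for the second part by counting minimal fragments. We use both ideas, but those theorems do not apply directly, for two reasons. First, $S$ controls the log-likelihood process only from above, whereas the decomposition requires two-sided control. Second, witnesses are obtained at the price of a constant factor on the process. A code cannot pay that price, because the log-likelihood ratio of an individual sequence may be far larger than $\log S$. The main new ingredient is a fragment lemma for signed, unbounded weights that keeps the coefficient exactly one.

Section \ref{sec:sums} reduces the problem to a Hellinger neighborhood. Section \ref{sec:covers} turns the bound on $S$ into covers at all scales, which account for a bounded part of the log-likelihood ratio. Section \ref{sec:fragments} accounts for the remainder by transmitting part of the sample. Section \ref{sec:length} assembles the code and draws the consequences for penalties, Bayes mixtures and Rademacher complexity.

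\section{Shtarkov Sums}\label{sec:sums}

Until Section \ref{sec:length}, the alphabet $\calY$ and the model $\calP$ are finite, $\mu$ is counting measure, and $S(\calP)\le e^R$ with $R\ge1$. The letter $C$ denotes a universal constant that may change from line to line, and $C_K$ depends only on $K$.

We use two elementary properties of $S$. Repeating the inputs $K$ times gives a sum at most $S^K$, since a maximum of products is at most the product of the maxima. Passing the responses through a channel that does not depend on $p$ cannot increase $S$, since a maximum of averages is at most the average of the maxima. Deleting coordinates is one such channel.

In particular, replace each $p$ by its mixture with the uniform distribution, giving the latter weight $1/(n+1)$. This does not increase $S$, and it reduces likelihoods by a factor of at most $e$. So we assume that all probabilities are positive. Put
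\[
d^2(p,p')=\sum_{i=1}^n\sum_y\big(\sqrt{p(y|x_i)}-\sqrt{p'(y|x_i)}\big)^2 .
\]
The first lemma is a form of the principle that a good predictor forces small metric entropy \cite{YangBarron,BK}.

\begin{lemma}[Localization]\label{lem:local}
There are at most $2e^R$ members $p_0$ of $\calP$ such that each $p\in\calP$ has $d^2(p,p_0)\le 6R$ for one of them.
\end{lemma}

\begin{proof}
A maximum of nonnegative numbers is at least their sum minus the sum of their pairwise minima. Hence densities $P_1,\ldots,P_M$ with pairwise affinities $\int\sqrt{P_iP_j}\le a$ satisfy
\begin{equation}\label{eq:bonf}
\int\max_i P_i\ge M-M^2a/2 .
\end{equation}
The affinity of $p(y^n)$ and $p'(y^n)$ is at most $e^{-d^2(p,p')/2}$. Let $M=\lfloor 2e^R\rfloor+1\le e^{3R}$. If $M$ members had pairwise $d^2>6R$, then \eqref{eq:bonf} would give $S\ge M/2>e^R$. A maximal separated subset therefore has the stated properties.
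\end{proof}

Naming $p_0$ costs at most $R+\log 2$. From now on we fix $p_0\in\calP$ and assume that $d^2(p,p_0)\le6R$ for all $p\in\calP$.

Let $z$ range over the distinct inputs, let $n_z$ be their multiplicities, and let $\Omega$ be the set of pairs $\omega=(z,y)$. For a nonnegative vector $Z$ and a function $f$ on $\Omega$, write $Z(f)=\sum_\omega Z_\omega f(\omega)$ and $|Z|=Z(1)$. Define
\[
\lambda(z,y)=n_z\,p_0(y|z),\qquad \rho_p=p/p_0,\qquad h_p=\log\frac{1+\rho_p}{2},\qquad f_p=h_p\wedge1 .
\]
Then $|f_p|\le1$ and $\lambda((\sqrt{\rho_p}-1)^2)\le6R$. Considering the cases $f_p=h_p$ and $f_p=1$ separately gives
\begin{equation}\label{eq:major}
\log\rho_p\le h_p+f_p .
\end{equation}

A \emph{configuration} is a vector of nonnegative integers indexed by $\Omega$. It has \emph{order $K$} if its sum over each row $z$ is at most $Kn_z$. The data $y^n$ give a configuration $N$ of order $1$, and $\log(p(y^n)/p_0(y^n))=N(\log\rho_p)$.

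A \emph{background of order $K$}, for a positive integer $K$, is a random configuration $W$ formed from $b_z$ independent draws from $p_0(\cdot|z)$ in each row. The sizes $b_z\le Kn_z$ are nonrandom. Its mean $\beta$ satisfies $\beta\le K\lambda$ and $\beta(\rho_p-1)=0$.

Both $f_p^2$ and $|2f_p-(\rho_p-1)|$ are at most $C(\sqrt{\rho_p}-1)^2$. Indeed, as functions of $\rho\ge0$ they are continuous, vanish to second order at $1$, and grow at most linearly. Consequently
\begin{equation}\label{eq:moments}
\lambda(f_p^2)\le CR,\qquad |\beta(f_p)|\le CKR .
\end{equation}

Finally, let $\Lambda(Z)=\max_p Z(h_p)$. For a background $W$ of order $K$, the expectation of $e^{\Lambda(W)}$ is the Shtarkov sum of the model $\{(p+p_0)/2\}$ with multiplicities $b_z$. That model arises from $K$ repetitions of the original one by deleting coordinates and then replacing each response, with probability $1/2$, by a draw from $p_0$. The two properties of $S$ and Jensen's inequality give
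\begin{equation}\label{eq:Lambda}
E\,e^{\Lambda(W)}\le e^{KR},\qquad E\,\Lambda(W)\le KR .
\end{equation}

\section{Multiscale Covers}\label{sec:covers}

We need one external result. It combines the Bernoulli theorem \cite[Theorem 1.1]{BL} with the majorizing measure theorem \cite{Talagrand87,TalagrandBook}. Let $\Theta\subset\mathbb R^n$ be finite and nonempty, and let $w=E\max_{\theta\in\Theta}\sum_i\sigma_i\theta_i$ for independent uniform signs $\sigma_i$. Then there are sets $\Theta_j\subset\mathbb R^n$, $j\ge0$, with $1\le|\Theta_j|\le2^{2^j}$, such that each $\theta\in\Theta$ can be written $\theta=s+r$ with
\begin{equation}\label{eq:BL}
\|r\|_1+\sum_{j\ge0}2^{j/2}\,\mathrm{dist}(s,\Theta_j)\le Cw .
\end{equation}
The distance is Euclidean.

We apply this on a random sample and transfer the result to truncated population distances, in the manner of \cite{BM,TalagrandBook}. Since \eqref{eq:Lambda} is one-sided, the whole class $\{f_p\}$ may have large Rademacher complexity. We therefore apply \eqref{eq:BL} only to the functions that are typical for the sample. Write $\phi_k(t)=\min\{4^kt^2,1\}$, and note that $\phi_k(t+t')\le2\phi_k(t)+2\phi_k(t')$.

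\begin{lemma}[Cover Lemma]\label{lem:cover}
There are sets $\calA_{k,m}$ of at most $2^{m+3}$ functions on $\Omega$, for integers $k,m\ge1$, with the following property. For each $p$ there are integers $m_k(p)\ge1$ and functions $a_k\in\calA_{k,m_k(p)}$ such that
\[
\lambda(\phi_k(f_p-a_k))\le40\,m_k(p),\qquad \sum_{k\ge1}2^{-k}m_k(p)\le CR .
\]
\end{lemma}

\begin{proof}
Let $U$ be a sample $\omega_1,\ldots,\omega_n$ from $p_0$ at the original inputs, so that its configuration has mean $\lambda$. Call $p$ \emph{typical} if $U(f_p)\ge-C_0R$. By \eqref{eq:moments} and Chebyshev's inequality, a universal $C_0$ makes each $p$ typical with probability at least $7/8$. The center $p_0$ is always typical. Let
\[
w(U)=E_\sigma\max_{p\text{ typical}}\sum_i\sigma_if_p(\omega_i).
\]
If $W$ consists of the points with $\sigma_i=1$, the inner sum equals $2W(f_p)-U(f_p)$, which is at most $2\Lambda(W)+C_0R$ for typical $p$. Given the signs, $W$ is a background of order $1$. So \eqref{eq:Lambda} gives $E\,w(U)\le CR$.

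For each $U$, apply \eqref{eq:BL} to the vectors $(f_p(\omega_i))_{i\le n}$ of the typical $p$. For such a vector $s+r$, put $\delta_j=\mathrm{dist}(s,\Theta_j)$ and
\[
m_k(p,U)=\min_{j\ge0}\,(2^j+4^k\delta_j^2)+\sum_i\phi_k(r_i).
\]
We claim that
\begin{equation}\label{eq:samplesum}
\sum_{k\ge1}2^{-k}m_k(p,U)\le C(1+w(U)).
\end{equation}
For the second term of $m_k(p,U)$, use $\sum_k2^{-k}\phi_k(t)\le4|t|$. For the first, let $j(k)$ be the least $j$ with $4^k\delta_j^2\le2^j$, so that the minimum is at most $2^{j(k)+1}$. The $k$ with $j(k)=0$ contribute at most $2$. Those with $j(k)=j\ge1$ satisfy $2^{-k}<2^{-(j-1)/2}\delta_{j-1}$, and together contribute at most $8\cdot2^{(j-1)/2}\delta_{j-1}$. Now \eqref{eq:BL} gives \eqref{eq:samplesum}.

Set $m_k(p)=\lceil 8E[m_k(p,U)1_{\{p\text{ typical}\}}]\rceil$. Then $\sum_k2^{-k}m_k(p)\le CR$. By Markov's inequality, with probability at least $3/4$ the density $p$ is typical and $m_k(p,U)\le m_k(p)$. Call $p$ \emph{covered} on this event.

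Fix $k$ and $m$, and consider the $p$ with $m_k(p)=m$. A covered $p$ satisfies $\sum_i\phi_k(f_p(\omega_i)-c_i)\le2m$ for some center $c$ in $\bigcup_{2^j\le m}\Theta_j$. There are at most $2^{m+1}$ such centers. If $p$ and $p'$ share a center, then $U(\phi_k(f_p-f_{p'}))\le8m$.

Suppose that $M=2^{m+3}$ of these densities satisfied $\lambda(\phi_k(f_p-f_{p'}))>40m$ pairwise. Since $e^{-t}\le1-t/2$ on $[0,1]$, each pair would have
\[
P\{U(\phi_k(f_p-f_{p'}))\le8m\}\le\exp\{8m-\tfrac12\lambda(\phi_k(f_p-f_{p'}))\}\le e^{-12m}.
\]
The probability that this happens for some pair is at most $M^2e^{-12m}/2<1/4$. When it happens for no pair, at most $2^{m+1}=M/4$ of the densities are covered. The expected number covered would thus be at most $M/2$, although it is at least $3M/4$. So a maximal separated subset has fewer than $M$ members, and we take their functions $f_p$ as $\calA_{k,m}$.
\end{proof}

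Chaining through these covers writes $f_p$, apart from an error that is small in $L_1(\lambda)$, as an average of bounded functions with short descriptions. Averages suit two-part codes because the best representer is at least as good as a random one, an observation also used in \cite{BHLL}.

\begin{corollary}[Code for the bounded part]\label{cor:bounded}
There are a countable list $\calG$ of functions $g:\Omega\to[-3,3]$, lengths $L(g)$ obeying the Kraft inequality, and functions $u_p:\Omega\to[-3,3]$, with
\begin{equation}\label{eq:L1}
\lambda(|f_p-u_p|)\le CR
\end{equation}
and the following properties. Let $W$ be a background of order $K$ with mean $\beta$. For $\theta=\pm2$, every $p$, and every configuration $Z$,
\begin{equation}\label{eq:tilt}
\theta Z(u_p)\le\sup_{g\in\calG}\{\theta Z(g)-\beta(e^{\theta g}-1)-L(g)\}+C_KR .
\end{equation}
Moreover, $G(W)=\max_p|2W(u_p)|$ satisfies $E\,G(W)\le C_KR$.
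\end{corollary}

\begin{proof}
Fix $p$, take the $a_k$ of Lemma \ref{lem:cover}, and put $a_0=0$. Let $g_k$ be $2^k(a_k-a_{k-1})$ clipped to $[-3,3]$, and let $u_p=\sum_{k\ge1}2^{-k}g_k$.

To describe $g_k$, give $k$ the weight $2^{-k}$. Then describe $a_k$ and, if $k\ge2$, also $a_{k-1}$. At each level $j$, give the pair $(m,a)$ with $a\in\calA_{j,m}$ the weight $2^{-2m-3}$. These weights sum to at most one, so their products define $\calG$ and $L$ independently of $p$.

Put $\psi_k=\phi_k(f_p-a_k)$, so that $\psi_0=f_p^2$. Then $g_k^2\le9(\psi_k+\psi_{k-1})$. Lemma \ref{lem:cover} and \eqref{eq:moments} give
\begin{equation}\label{eq:budget}
\sum_{k\ge1}2^{-k}\big(L(g_k)+\lambda(g_k^2)\big)\le CR .
\end{equation}

At a point $\omega$, let $k^*\ge1$ be the first $k$ with $|f_p-a_k|>2^{-k}$. No clipping occurs before $k^*$, so
\[
|f_p-u_p|\le|f_p-a_{k^*-1}|+3\sum_{k\ge k^*}2^{-k}\le8\cdot2^{-k^*}\le8\sum_{k\ge1}2^{-k}\psi_k ,
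\]
because $\psi_{k^*}=1$. If there is no such $k$, then $u_p=f_p$ at $\omega$. Integrating proves \eqref{eq:L1}.

The supremum in \eqref{eq:tilt} is at least the average of its argument over the $g_k$ with weights $2^{-k}$. Since $e^{\theta g}-1\le\theta g+Cg^2$, inequality \eqref{eq:budget} shows that this average is at least $\theta Z(u_p)-\theta\beta(u_p)-C_KR$. By \eqref{eq:moments} and \eqref{eq:L1} we have $|\beta(u_p)|\le C_KR$, which proves \eqref{eq:tilt}.

Lastly, independence gives $E\,e^{\theta W(g)}\le\exp\beta(e^{\theta g}-1)$. By the Kraft inequality, the exponential of the supremum in \eqref{eq:tilt} has mean at most one at $Z=W$. Using both signs gives $E\,e^{G(W)}\le2e^{C_KR}$, and Jensen's inequality finishes the proof.
\end{proof}

\section{Fragments of the Sample}\label{sec:fragments}

The part of \eqref{eq:major} not yet accounted for is
\[
v_p=h_p+f_p-2u_p .
\]
When the data make $N(v_p)$ large, we will transmit a sub-configuration $T\le N$ and place extra probability on its points. For this to pay, $T$ must come from a short list.

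Write $v^+$ and $v^-$ for the positive and negative parts, so that $v=v^+-v^-$. We use multi-index notation: $\lambda^T=\prod_\omega\lambda_\omega^{T_\omega}$, $T!=\prod_\omega T_\omega!$ and $\binom ZT=\prod_\omega\binom{Z_\omega}{T_\omega}$.

The next lemma is deterministic. Recovering a minimal fragment from its union with a background is the method of Park and Pham \cite{ParkPham}. Truncating the weights at a variable level appears in the treatment of Bednorz, Martynek and Meller \cite{BMM}. The score used here permits signed weights and loses no factor on $N(v^+)$.

\begin{lemma}[Fragment Lemma]\label{lem:fragment}
Let $\calV$ be a finite nonempty class of real functions on $\Omega$, and let $\Phi(Z)=\max_{v\in\calV}Z(v)$. To each configuration $W$ one can assign a family $\calU(W)$ of configurations so that the following hold.

(a) For all configurations $W,N$ there is $T\in\calU(W)$ with $T\le N$ such that, for all $v\in\calV$,
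\[
N(v^+)\le\Phi(W+T)+\Phi(W)+2W(v^-).
\]

(b) For every configuration $Z$ and integer $t\ge0$,
\[
\sum_{T\le Z:\ |T|=t,\ T\in\calU(Z-T)}\binom ZT\le4^t .
\]
\end{lemma}

\begin{proof}
Define
\[
\Psi_t(Z)=\max_{v\in\calV}\ \max_{\epsilon\ge0}\ \{Z(v)+Z(v\wedge\epsilon)-2\epsilon t\},\qquad J_W(T)=\Psi_{|T|}(W+T).
\]
The inner maximum is attained, since its argument is piecewise linear and eventually nonincreasing in $\epsilon$. Let $\calU(W)$ consist of the $T$ for which removing any one point strictly decreases $J_W$. It includes $T=0$.

For (a), choose a maximizer $T$ of $J_W$ over $T\le N$ with the fewest points. Then $T\in\calU(W)$. Comparing with the restriction of $N$ to $\{v>0\}$, and taking $\epsilon=0$, gives
\[
J_W(T)\ge N(v^+)+W(v)-W(v^-)\ge N(v^+)-2W(v^-).
\]
On the other hand, for any $v'\in\calV$ and $\epsilon\ge0$ we have $W(v'\wedge\epsilon)\le\Phi(W)$ and $T(v'\wedge\epsilon)\le2\epsilon|T|$. Hence $J_W(T)\le\Phi(W+T)+\Phi(W)$.

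For (b), fix one maximizer $(v,\epsilon)$ in $\Psi_t(Z)$. It depends only on $Z$ and $t$. The right derivative in $\epsilon$ is nonpositive there, so $Z$ has at most $2t$ points in $\{v>\epsilon\}$. Let $T$ appear in the sum, so that $J_{Z-T}(T)=\Psi_t(Z)$. Suppose that $T$ had a point $\omega$ with $v(\omega)\le\epsilon$. Removing it, and lowering $t$ by one, would change the score of $(v,\epsilon)$ by $-2v(\omega)+2\epsilon\ge0$. This contradicts $T\in\calU(Z-T)$. Thus every such $T$ is supported in $\{v>\epsilon\}$, and Vandermonde's identity bounds the sum by $\binom{2t}{t}\le4^t$.
\end{proof}

Part (b) says that $T$ is easy to recover from $W+T$. To turn this into a Kraft inequality, we arrange that $W+T$ is itself a possible background. This requires spare room in each row, which we obtain by treating the rows in two groups.

\begin{lemma}[Planting]\label{lem:plant}
Let $\calU$ be as in Lemma \ref{lem:fragment} and let $K$ be a positive integer. Let $H\ge0$ satisfy $E\,H(Z)\le A$ for every background $Z$ of order $4K$. Then the rows can be split into two groups, each of which has a background $W$ of order $4K$ with
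\[
E\sum_{T\in\calU(W)\cap\calT}\frac{(K\lambda/8)^T}{T!}\,H(W+T)\le4A .
\]
Here $\calT$ is the set of configurations of order $K$ supported in that group. The background $W$ may occupy all rows.
\end{lemma}

\begin{proof}
Let $B_z=4Kn_z$. Draw independent sizes $b_z\sim\mathrm{Binomial}(B_z,1/2)$, and then draw a background with these sizes. The resulting configuration has probabilities
\[
P(W)=\frac{p_0^W}{W!}\prod_z\frac{2^{-B_z}B_z!}{(B_z-b_z)!}.
\]
Call row $z$ open if $b_z\le B_z/2$. Suppose that $T$ has order $K$, is supported on open rows, and has row sums $t_z$. Then $B_z-b_z-t_z\ge Kn_z$ whenever $t_z>0$, and so
\[
P(W+T)\binom{W+T}{T}=P(W)\,\frac{p_0^T}{T!}\prod_z\frac{(B_z-b_z)!}{(B_z-b_z-t_z)!}\ \ge\ P(W)\,\frac{(K\lambda)^T}{T!}.
\]
Let $X(b)$ be the expectation in the statement when the sizes are $b$ and the group consists of all open rows. Substituting $Z=W+T$ and applying Lemma \ref{lem:fragment}(b) gives
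\[
E\,X(b)\le\sum_ZP(Z)H(Z)\sum_{t\ge0}8^{-t}4^t\le2A .
\]
The vector $B-b$ has the same law as $b$, so some $b$ satisfies $X(b)+X(B-b)\le4A$. Take its open rows as the first group, with sizes $b$. The remaining rows are open for $B-b$. They form the second group, with sizes $B-b$.
\end{proof}

A code must use fixed backgrounds for all $p$. The term $W(v_p^-)$ is small on average for each $p$, but it need not be small for all $p$ at once. We therefore use the two lemmas twice. The first use removes the negative parts, and the second builds the code. Put $K_1=\lceil8e^7\rceil$ and $\Phi^+(Z)=\max_pZ(v_p^+)$.

\begin{lemma}[Positive parts]\label{lem:positive}
Every background $Z$ of order $4K_1$ satisfies $E\,e^{\Phi^+(Z)}\le e^{CR}$.
\end{lemma}

\begin{proof}
Apply Lemmas \ref{lem:fragment} and \ref{lem:plant} with $\calV=\{v_p\}$, $K=\lceil32e^7K_1\rceil$ and $H=e^\Lambda$. By \eqref{eq:Lambda} we may take $A=e^{4KR}$. Fix one of the two groups and its background $W$, independent of $Z$. Since $f_p\le h_p$ and $f_p-2u_p\le7$,
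\[
\Phi(W+T)\le\Lambda(W+T)+7|T|+\Lambda(W)+G(W).
\]
In particular, $\Phi(W)\le2\Lambda(W)+G(W)$.

Fix $N\in\calT$ and choose $p$ attaining $\Phi^+(N)$. By Lemma \ref{lem:fragment}(a), for every value of $W$,
\[
\Phi^+(N)\le\log\!\!\sum_{T\in\calU(W),\ T\le N}\!\!e^{\Lambda(W+T)+7|T|}\;+\;3\Lambda(W)+2G(W)+2W(v_p^-).
\]
The last three terms have expectation at most $CR$. This follows from \eqref{eq:Lambda}, Corollary \ref{cor:bounded}, and the bound $v_p^-\le2|f_p-u_p|$. Averaging over $W$ and applying Jensen's inequality gives
\begin{equation}\label{eq:pointwise}
e^{\Phi^+(N)}\le e^{CR}\,E_W\sum_{T\in\calU(W)\cap\calT}1_{\{T\le N\}}\,e^{\Lambda(W+T)+7|T|}.
\end{equation}

Now let $N$ be the restriction of $Z$ to the group. It belongs to $\calT$, and the factorial moments of the multinomial distribution give
\[
P\{T\le N\}\le E\binom NT\le\frac{(4K_1\lambda)^T}{T!}.
\]
Since $4e^7K_1\le K/8$, inequality \eqref{eq:pointwise} and Lemma \ref{lem:plant} yield $E\,e^{\Phi^+(N)}\le4Ae^{CR}$. The restrictions of $Z$ to the two groups are independent, and $\Phi^+$ is subadditive. Multiplying the two bounds proves the lemma.
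\end{proof}

\begin{corollary}[Code for the remainder]\label{cor:remainder}
There is a list of configurations, with lengths $L'(T)$ obeying the Kraft inequality, such that every configuration $N$ of order $1$ has a listed $T\le N$ with
\[
L'(T)\le\log\frac{T!}{\lambda^T}-7|T|-\Phi^+(N)+CR .
\]
\end{corollary}

\begin{proof}
Apply Lemmas \ref{lem:fragment} and \ref{lem:plant} with $\calV=\{v_p^+\}$, $K=K_1$ and $H=e^{\Phi^+}$. By Lemma \ref{lem:positive} we may take $A=e^{CR}$. For each group there is then a realization $W$ of its background with
\[
e^{\Phi^+(W)}+\sum_{T\in\calU(W)\cap\calT}\frac{(e^7\lambda)^T}{T!}\,e^{\Phi^+(W+T)}\le5A .
\]
Give each $T$ a weight equal to its term in the sum divided by $5A$.

Let $N'$ be the restriction of $N$ to the group. The functions in $\calV$ are nonnegative, so Lemma \ref{lem:fragment}(a) provides $T\le N'$ in $\calU(W)$ with $\Phi^+(W+T)\ge\Phi^+(N')-\log5A$. The length of this $T$ is at most
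\[
\log\frac{T!}{\lambda^T}-7|T|-\Phi^+(N')+2\log5A .
\]
Concatenate the descriptions for the two groups. Their supports are disjoint and $\Phi^+$ is subadditive, so the bounds add to give the claim.
\end{proof}

\section{Description Length}\label{sec:length}

We now combine the two codes and return to general models and sample spaces.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for every $n$, all inputs $x_1,\ldots,x_n$, and every nonempty model $\calP$ with $S(\calP)<\infty$, some two-part code has regret at most $C(1+\log S(\calP))$.
\end{theorem}

\begin{remark}
No two-part code has regret below $\log S$, because $e^{-\ell}\le\sum_qe^{-L(q)}q$ has integral at most one. When the inputs are all equal, the representers are i.i.d.\ laws. For instance, the Lipschitz densities of the introduction have a two-part code with regret of order $n^{1/3}$.
\end{remark}

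\begin{remark}
Representers in the model, or in its convex hull, do not suffice. On an alphabet of size $M\ge n^22^n$, take the i.i.d.\ model $p_a(y)=(1+1_{\{y=a\}})/(M+1)$, $a=1,\ldots,M$. A uniform sample has a repeated letter with probability at most $n^2/M$, so $S\le1+2^nn^2/M\le2$. Under any prior on convex combinations $\sum_a\theta_ap_a$, some $a$ has $E\theta_a\le1/M$. Then $E(1+\theta_a)^n\le1+2^n/M\le2$. The Bayes mixture therefore has regret at least $(n-1)\log2$ on the sequence $(a,\ldots,a)$, and so does any two-part code with those weights.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $R=1+\log S(\calP)$. First suppose that $\calY$ and $\calP$ are finite. By Section \ref{sec:sums}, it is enough to treat the neighborhood of one center $p_0$.

For $g$ from Corollary \ref{cor:bounded} and $T$ from Corollary \ref{cor:remainder}, let
\[
\xi=\lambda e^{2g}+T,\qquad \xi_z=\sum_y\xi(z,y),\qquad q(y|z)=\xi(z,y)/\xi_z ,
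\]
and put $L(q)=L(g)+L'(T)$. These lengths obey the Kraft inequality.

Let the data have configuration $N$, and choose $T\le N$ as in Corollary \ref{cor:remainder}. Since $n_z\log(\xi_z/n_z)\le\xi_z-n_z$,
\[
\log\frac{q(y^n)}{p_0(y^n)}\ge N\Big(\log\frac\xi\lambda\Big)-\lambda(e^{2g}-1)-|T| .
\]
On the points of $N-T$, use $\xi\ge\lambda e^{2g}$. On the points of $T$, use $\xi\ge T$ and $T^T\ge T!$. As $g\le3$, this gives
\[
N\Big(\log\frac\xi\lambda\Big)\ge2N(g)-6|T|+\log\frac{T!}{\lambda^T}.
\]
Subtracting $L(q)$ and using the bound on $L'(T)$, we obtain
\[
\log\frac{q(y^n)}{p_0(y^n)}-L(q)\ge\{2N(g)-\lambda(e^{2g}-1)-L(g)\}+\Phi^+(N)-CR .
\]
Take the supremum over $g$ and apply \eqref{eq:tilt} with $\beta=\lambda$. For every $p$, the result is at least
\[
2N(u_p)+N(v_p)-CR=N(h_p+f_p)-CR\ge\log\frac{p(y^n)}{p_0(y^n)}-CR ,
\]
by \eqref{eq:major}. This proves the finite case.

In general, we may replace $\mu$ by an equivalent probability measure, which changes neither $S$ nor the regret. The essential supremum $F(y^n)=\sup_pp(y^n)$ is integrable, and it equals the supremum over some sequence $p_1,p_2,\ldots$ in $\calP$. Let $\eta=1/(16n^n)$. Choose $J$ and a finite partition of $\calY$ such that the cell averages $\bar p_j(\cdot|z)$ satisfy
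\[
\int|F-\bar F|\,d\mu^n\le\eta,\qquad\text{where }\bar F(y^n)=\max_{j\le J}\bar p_j(y^n).
\]
This is possible by monotone convergence, followed by $L_1$ approximation of the finitely many densities $p_j(\cdot|z)$. Quantization does not increase the Shtarkov integral. So the finite case provides a code with $e^{-\ell}\ge e^{-CR}\bar F$, which handles the set $\{F\le2\bar F\}$.

On the complementary set $D$ we have $\int_DF\le2\eta$. For each integer $k$, let $D_k=D\cap\{2^k<F\le2^{k+1}\}$. Up to a null set, cover $D_k$ by countably many rectangles $B=B_1\times\cdots\times B_n$ of positive measure, with total measure at most $2\mu^n(D_k)$. To each rectangle assign the representer
\[
q_B(y|z)=\frac1n\sum_{i=1}^n\frac{1_{B_i}(y)}{\mu(B_i)}\qquad\text{with weight}\quad 2^{k+1}n^n\mu^n(B).
\]
On $B\cap D_k$, the weight times $q_B(y^n)$ is at least $2^{k+1}\ge F(y^n)$. The weights sum to at most $4n^n\int_DF\le1/2$. Halve the weights of the first code and append these representers. The resulting code has $e^{-\ell}\ge\frac14e^{-CR}F$ almost everywhere, as required.
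\end{proof}

\subsection{Penalties and adaptive prediction}

A model is often a union of submodels of increasing complexity, and the penalty decides among them. Theorem \ref{thm:main} identifies, up to a universal constant, the penalties for which this decision is a comparison of two-part description lengths. The penalty may depend on $n$ and on the inputs.

\begin{theorem}\label{thm:pen}
For a penalty $\pen:\calP\to[0,\infty)$, consider the following statements.
\begin{enumerate}
\item[(i)] The penalty is codelength-valid.
\item[(ii)] $\int\sup_p\,p(y^n)e^{-\pen(p)}\,d\mu^n\le1$.
\item[(iii)] $S(\{p:\pen(p)\le r\})\le e^r$ for every $r\ge1$.
\end{enumerate}
Then (i) implies (ii), and (ii) implies (iii). Conversely, (iii) implies that $C(\pen+1)$ is codelength-valid, for a universal constant $C$.
\end{theorem}

\begin{proof}
Under (i), the integrand in (ii) is at most $\sum_qe^{-L(q)}q(y^n)$ almost everywhere, which gives (ii). Restricting the supremum to $\{\pen\le r\}$ gives (iii).

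Assume (iii). For each $k\ge0$ for which $\{\pen\le2^k\}$ is nonempty, take the code of Theorem \ref{thm:main} for that set and add $(k+1)\log2$ to its lengths. The union obeys the Kraft inequality. Given $p$, use the least $k$ with $\pen(p)\le2^k$. The regret against $p$ is at most $C(1+2^k)+(k+1)\log2$, and $2^k\le2\pen(p)+1$.
\end{proof}

Thus any bound on minimax regret, however it is proved, certifies a penalty. As an example, consider binary responses with $p_f(1|x)=1/(1+e^{-f(x)})$, for $f$ in a class $\calF$.

\begin{corollary}[Rademacher penalties]
Suppose that $\pen\ge0$ and that, for all $r\ge1$,
\[
E\sup_{f:\ \pen(f)\le r}\ \sum_{i=1}^n\sigma_if(x_i)\le r .
\]
Then $C(\pen+1)$ is codelength-valid for the logistic model.
\end{corollary}

\begin{proof}
We check (iii), using the known bound of fixed-design regret by Rademacher complexity \cite{CBS}. Its proof is short. Draw $y^n$ from the normalized maximum likelihood distribution of a nonempty set $\{\pen\le r\}$. Let $\pi_i$ be the conditional probability of $y_i=1$ given the past, and let $\zeta_i$ be its logit. The log-likelihood is concave in the logit, so for every $y^n$,
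\[
\log S\le\sup_f\sum_i(y_i-\pi_i)(f(x_i)-\zeta_i).
\]
Take expectations. The terms with $\zeta_i$ vanish, because the $y_i-\pi_i$ are martingale differences. These differences lie in $[-1,1]$. Replacing them by independent signs, from last to first, can only increase the expectation of a convex function. Hence $\log S\le r$.
\end{proof}

For instance, consider ReLU networks with $D$ layers on $[-1,1]^d$, and let $V$ be the sum over paths of the absolute products of the weights. By \cite[Corollary 2]{BK}, the hypothesis holds for the penalty $V\sqrt{2n(D\log2+\log2d)}$. So logistic loss plus $C(1+V\sqrt{n(D+\log 2d)})$ bounds the length of a two-part code for every sequence of labels, at any width.

Finally, normalized maximum likelihood needs the sample size in advance, whereas a Bayes mixture predicts sequentially without it. The next result shows that this costs at most a constant factor. Write $S_n$ for the Shtarkov integral of an i.i.d.\ model at sample size $n$.

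\begin{corollary}[One prior for all sample sizes]
For every i.i.d.\ model with $S_1<\infty$, there is a prior $w$ on countably many densities such that, for every $n$, every $p\in\calP$, and almost every $y^n$,
\[
\log\frac{\prod_{i=1}^np(y_i)}{\sum_qw(q)\prod_{i=1}^nq(y_i)}\le C\,(1+\log S_n).
\]
\end{corollary}

\begin{proof}
The numbers $R_n=1+\log S_n$ are finite and nondecreasing. For $k\ge0$, let $I_k=\{n:R_n\le2^k\}$.

If $I_k$ is finite and nonempty, take the code of Theorem \ref{thm:main} at its largest element, and put $w_k(q)=e^{-L(q)}$. At that sample size the mixture is at least $e^{-C2^k}p$. Integrating out the last observations gives the same bound for all $n\in I_k$.

If $I_k$ is infinite, then the model has at most $e^{2^k}$ distinct laws. This follows from \eqref{eq:bonf}, since affinities of distinct i.i.d.\ laws tend to zero. In this case let $w_k$ be uniform on those laws.

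Let $w$ be $\sum_k2^{-k-1}w_k$, summed over the nonempty $I_k$ and rescaled to total mass one. Given $n$, use the least $k$ with $n\in I_k$. Then $2^k\le2R_n$, and the regret is at most $C2^k+(k+1)\log2$.
\end{proof}

\end{document}
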